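# A Multiscale Highly Adaptive Lasso with Minimax Rates in $L_p$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The highly adaptive lasso (HAL) of Benkeser and van der Laan estimates a $d$-variate regression function of finite variation norm. Its known convergence rates, the best of which is $r_n\asymp n^{-1/3}(\log n)^{(2d-1)/6}$, are in $L_2$ norm. For every $d\ge2$ and every covariate distribution, we obtain the rate $r_n$ in all $L_p$ norms with $p<3$. Our estimator keeps the indicator basis and the variation penalty but measures residuals in a multiscale norm. It has no tuning parameter and solves a linear program of size polynomial in $n$. A refinement also attains $(\log n/n)^{1/p}$ for all $p>3$. Matching lower bounds determine the minimax rate, logarithms included, for every $p\ne3$. The worst-case $L_p$ risk of HAL itself has exact order $r_n^{2/p}$ for $p\geq2$, which is polynomially slower whenever $p>2$.**

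## I. Introduction

An estimated conditional mean is often used under a distribution other than the one it was trained on. Predictions are reported for subgroups, and causal estimators multiply regression errors by inverse probability weights. A small mean squared error gives limited protection in these settings, because the error may concentrate on the subgroup that matters. Bounds in $L_p$ norm with $p>2$ limit such concentration.

Benkeser and van der Laan [1] studied least squares over cadlag functions with variation norm bounded by $M$. Their main theorem gives the $L_2(P_0)$ rate $n^{-1/4-1/(8d+8)}$ for any covariate distribution. Bibaut and van der Laan [2] improved this to $n^{-1/3}(\log n)^{2(d-1)/3}$ when the covariates have a bounded density; see also Ki and Guntuboyina [3]. For lattice designs and the empirical $L_2$ norm, Fang, Guntuboyina and Sen [4] obtained
$$r_n\asymp n^{-1/3}(\log n)^{(2d-1)/6}.$$
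This rate cannot be improved in $L_2$. That follows from the solution of the small ball problem for the Brownian sheet, by Talagrand [5] for $d=2$ and by Bilyk, Neumayer and Ullrich [6] in general, through the connection with metric entropy in [7].

What can be improved is the norm. Combined with boundedness of the class, the results above give only $n^{-2/(3p)}$ in $L_p$, up to logarithms. We show that this is the true worst-case behavior of HAL and that a modified estimator does polynomially better. The table lists worst-case rates over all covariate distributions.

| Norm | HAL (exact order) | New upper bound | Minimax lower bound |
|---|---|---|---|
| $1\le p\le2$ | $r_n$ | $r_n$ | $r_n$ |
| $2<p<3$ | $r_n^{2/p}$ | $r_n$ | $r_n$ |
| $p=3$ | $r_n^{2/3}$ | $r_n\sqrt{\log n}$ | $r_n$ |
| $3<p<\infty$ | $r_n^{2/p}$ | $(\log n/n)^{1/p}$ | $(\log n/n)^{1/p}$ |

The closest earlier work on $L_p$ risk that we know is by del Álamo, Li and Munk [8]. They treat isotropic total variation in Gaussian white noise, up to logarithmic factors. In one dimension their class is essentially ours, and their rate changes form at $p=3$. For $d\ge2$ it is a larger class with slower rates. Like them, we follow Nemirovski [9] in pairing a multiscale residual norm with an interpolation inequality. Their inequality rests on wavelets and Lebesgue measure; our main task is to find one that holds for arbitrary design points and loses no power of $\log n$. A related suboptimality of constrained least squares, for kernel classes under covariate shift, appears in [10].

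Section II defines the estimator and proves the upper and lower bounds. Section III describes its computation. Section IV determines the $L_p$ risk of HAL, and Section V discusses what remains open.

## II. Theoretical Framework

### A. The model and the level sets of its functions

We observe $n$ independent copies of $(X,Y)\sim P_0$, where $X\in[0,1]^d$ after rescaling and $d\ge2$. For $a\in[0,1]^d$, let $\phi_a(x)=\mathbf 1(a\le x)$, with the inequality read coordinatewise. Let $\mathbf\Psi$ consist of the functions
$$\psi(x)=\mu([0,x])=\int\phi_a(x)\,\mu(da),$$
where $\mu$ is a finite signed measure on $[0,1]^d$, and put $\|\psi\|_v=|\mu|([0,1]^d)$. These are the cadlag functions of finite variation norm, and $\|\psi\|_v$ is $|\psi(0)|$ plus the variations of the sections of $\psi$ [11]. Note that $\sup|\psi|\le\|\psi\|_v$. Write $\mathbf\Psi_M=\{\psi:\|\psi\|_v\le M\}$.

For $M,\sigma>0$, the model $\mathcal M(M,\sigma)$ contains all $P_0$ such that
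$$Y=\psi_0(X)+\epsilon,\qquad\psi_0\in\mathbf\Psi_M,\qquad E(e^{s\epsilon}\mid X)\le e^{s^2\sigma^2/2}\quad(s\in\mathbb R).$$
The distribution of $X$ is unrestricted. Bounded outcomes, as in [1], satisfy the last condition by Hoeffding's lemma.

The measures $P_0$ and $P_n$ act on functions of $x$, while $\Pr$ and $E$ refer to the sample. We write $\|\cdot\|_p$ for the $L_p(P_0)$ norm and
$$R_p(\hat\psi)=\big(E\|\hat\psi-\psi_0\|_p^p\big)^{1/p}$$
for the risk. In vector operations, a function stands for its values at $X_1,\dots,X_n$, and $Y$ and $\epsilon$ stand for the sample vectors. The Euclidean norm is $|\cdot|_2$. Define
$$\ell=(1+\lceil\log_2n\rceil)^{d-1},\qquad r_n=\big(\ell\sqrt{\log n}/n\big)^{1/3}.$$
We take $n\ge3$ large enough that $r_n\le1/2$. Note that $\log n\le nr_n^3$. Until Section II-E, constants $C$ depend only on $d$ and on the exponents $p,q$ where these appear.

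Let $G=\prod_{k=1}^d\{X_{1k},\dots,X_{nk}\}$, so that $|G|\le n^d$. Rounding the coordinates of $a$ upward shows that each vector $\phi_a$ is either zero or equal to $\phi_{a'}$ for some $a'\in G$. Hence
$$|\langle y,\psi\rangle|\le\|\psi\|_v\max_{a\in G}|\langle y,\phi_a\rangle|\qquad(y\in\mathbb R^n).\tag{1}$$

To pass from the sample to the population, we use the class $\mathcal A_m$ of all sets $\{x:\sum_{k=1}^m\beta_k\phi_{a_k}(x)>\beta_0\}$, with real coefficients and arbitrary $a_k$.

*Lemma 1:*

(a) For $0<t\le1$ there is an integer $m(t)\le Ct^{-1}\log^d(e/t)$ such that, for every $u\in\mathbf\Psi_1$, some $A\in\mathcal A_{m(t)}$ satisfies $\{u>2t\}\subset A\subset\{u>t\}$.

(b) There is a random variable $Z\ge1$, a function of the covariates, with $\Pr(Z>z)\le Ce^{-z/8}$ and
$$P_0(A)\le2P_n(A)+Zm\frac{\log n}{n}\qquad\text{for all }m\ge1,\ A\in\mathcal A_m.$$

Consequently, for all $u\in\mathbf\Psi_1$ and $0<t\le1$,
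$$P_0(|u|>2t)\le2P_n(|u|>t)+2Zm(t)\frac{\log n}{n}.\tag{2}$$

*Proof:* By [12, Theorem 1], for $N\ge2$ every distribution function on $[0,1]^d$ is within $C(\log N)^{d-1/2}/N$, in supremum norm, of the empirical distribution function of some $N$ points. Apply this to the normalized positive and negative parts of the measure of $u$, with $N$ a sufficiently large multiple of $t^{-1}\log^d(e/t)$. We obtain a combination $g$ of $2N$ basis functions with $\sup|u-g|\le t/2$. The set $A=\{g>3t/2\}$ proves (a).

On any $N$ points, the $\phi_a$ give at most $(N+1)^d$ distinct vectors. For fixed $a_1,\dots,a_m$, the sets in $\mathcal A_m$ are positivity sets of a vector space of dimension at most $m+1$, so they have VC dimension at most $m+1$. By Sauer's lemma, $\mathcal A_m$ therefore picks out at most
$$(N+1)^{(d+2)m}\tag{3}$$
subsets of the points.

The relative deviation inequality of Vapnik and Chervonenkis [13, Theorem 5.1] says that $P_0(A)-P_n(A)\le\delta\sqrt{P_0(A)}$ throughout a class, except with probability $4\Gamma e^{-n\delta^2/4}$. Here $\Gamma$ bounds the number of subsets that the class picks out of $2n$ points. The deviation bound implies $P_0(A)\le2P_n(A)+\delta^2$. Take $\delta^2=zm\log n/n$ and sum over $m$. For $z\ge16(d+2)$, the total exceptional probability is at most
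$$4\sum_{m\ge1}\big\{(2n+1)^{d+2}n^{-z/4}\big\}^m\le Ce^{-z/8}.$$
Letting $Z$ be the least valid $z\ge1$ proves (b). Applying (a) and (b) to $u$ and $-u$ gives (2). □

### B. A linear smoother for arbitrary design points

We need a smoother that has small variance at every design point and nearly reproduces every basis function. We decompose $d-1$ coordinates dyadically and sweep along the last, as Nikolov [14] does for the discrepancy of boxes. Along the sweep we run the Widrow–Hoff recursion. The energy identity below is the standard one for that recursion [15], and the covariance argument is modeled on the self-balancing walk [16].

*Lemma 2:* For any $N\le n$ points in $[0,1]^d$ and any $0<\kappa\le1$, there is an explicit $N\times N$ matrix $S$ such that, with $T=\mathrm{Id}-S$:

(i) every row of $S$ has Euclidean norm at most $\kappa$;

(ii) $|Ty|_2\le2|y|_2$ for every $y$;

(iii) $|T\phi_a|_2\le\ell/\kappa$ for every $a$.

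*Proof:* Label the points $x_1,\dots,x_N$ in increasing order of their last coordinate. Rank them also in each of the other coordinates, breaking ties arbitrarily. The ranks lie in $\{1,\dots,2^h\}$, where $h=\lceil\log_2n\rceil$. Each element of this set belongs to exactly $h+1$ dyadic intervals, and each final segment is a disjoint union of at most $h+1$ of them.

Let $b_i$ be the zero-one vector, indexed by products of $d-1$ dyadic intervals, that marks the products containing the rank vector of $x_i$. Then $|b_i|_2^2=\ell$. For each $a$, decomposing the $d-1$ final segments determined by $a$ gives a zero-one vector $w^*$ and an index $i_0\le N+1$ with
$$|w^*|_2^2\le\ell,\qquad\phi_a(x_i)=\langle w^*,b_i\rangle\,\mathbf 1(i\ge i_0).\tag{4}$$

Put $\gamma=\kappa^2$. For $y\in\mathbb R^N$, define $w_1=0$ and
$$(Sy)_i=\langle w_i,b_i\rangle,\qquad w_{i+1}=w_i+\frac\gamma\ell\big\{y_i-\langle w_i,b_i\rangle\big\}b_i.\tag{5}$$
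This is linear in $y$.

For (i), let $y$ have independent standard normal entries. Let $\Sigma_i$ be the covariance matrix of $w_i$, and let $\Pi_i=b_ib_i^\top/\ell$, which is an orthogonal projection. If $\Sigma_i\preceq(\gamma/\ell)\mathrm{Id}$, then
$$\Sigma_{i+1}=(\mathrm{Id}-\gamma\Pi_i)\Sigma_i(\mathrm{Id}-\gamma\Pi_i)+\frac{\gamma^2}\ell\Pi_i\preceq\frac\gamma\ell\big\{\mathrm{Id}-\gamma(1-\gamma)\Pi_i\big\}\preceq\frac\gamma\ell\mathrm{Id}.$$
Since $\Sigma_1=0$, the bound holds for all $i$. The squared norm of row $i$ of $S$ is the variance of $(Sy)_i$, which is $b_i^\top\Sigma_ib_i\le\kappa^2$.

Now let $y$ be arbitrary and $e=Ty$. For any vector $w$, expanding (5) gives
$$|w_{i+1}-w|_2^2-|w_i-w|_2^2=\frac\gamma\ell\Big[2e_i\{y_i-\langle w,b_i\rangle\}-(2-\gamma)e_i^2\Big].$$
Summing over $i$ with $w=0$ yields $|e|_2^2\le2\langle e,y\rangle$, which proves (ii).

If $y=\phi_a$, then $e_i=0$ for $i<i_0$ and $w_{i_0}=0$. Summing over $i\ge i_0$ with $w=w^*$ and using (4) yields $(\gamma/\ell)|e|_2^2\le|w^*|_2^2\le\ell$. This proves (iii). □

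### C. Minimum loss-based estimator with a multiscale residual norm

For $j=1,\dots,J=\lfloor\log_2(1/r_n)\rfloor$, let $\kappa_j=2^jr_n$. Let $S_j,T_j$ be the matrices of Lemma 2 for the observed covariates and $\kappa=\kappa_j$. With $k_j=\lceil n16^{-j}\rceil$, define for $e\in\mathbb R^n$
$$\alpha_j(e)=\frac{\kappa_j}{nr_n^3}\max_{a\in G}|\langle T_je,T_j\phi_a\rangle|,\qquad\rho_j(e)=\frac1{\kappa_j\sqrt j}\,\max_{|I|=k_j}\frac1{k_j}\sum_{i\in I}|(S_je)_i|.$$
The first is a Dantzig selector statistic [17] for the part of $e$ left after smoothing. Filtering by a linear smoother before an $L_1$ fit also occurs in the lava estimator [18]. The second is a scaled average of the largest smoothed residuals. Combine them in the seminorm
$$\|e\|_*=\max_{j\le J}\max\{\alpha_j(e),\rho_j(e)\}.$$
The *multiscale HAL estimator* is any measurable choice of
$$\psi_n\in\arg\min_{\psi\in\mathbf\Psi}\big\{\|Y-\psi\|_*+\|\psi\|_v\big\}.\tag{6}$$
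Section III shows that the minimum is attained. The definition does not involve $M$, $\sigma$, $p$ or the distribution of $X$.

*Theorem 1:* Let $P_0\in\mathcal M(M,\sigma)$. There is a random variable $K_n$, with $(EK_n^q)^{1/q}\le C(M+\sigma)$ for every $q\ge1$, such that
$$P_0\big(|\psi_n-\psi_0|>sK_nr_n\big)\le s^{-3}\sqrt{\log(es)}\qquad\text{for all }s\ge1.\tag{7}$$
Moreover,
$$R_p(\psi_n)\le C(M+\sigma)\times\begin{cases}r_n,&1\le p<3,\\ r_n\sqrt{\log n},&p=3,\\ \{(\log n)^d/n\}^{1/p},&3<p<\infty.\end{cases}$$

*Proof:* We first show that the noise has bounded seminorm:
$$\Pr(\|\epsilon\|_*>\sigma s)\le Ce^{-s^2/16}.\tag{8}$$
Condition on the covariates and rescale so that $\sigma=1$. Then $\langle y,\epsilon\rangle$ is sub-Gaussian with parameter $|y|_2$. By Lemma 2, $|T_j^\top T_j\phi_a|_2\le2\ell/\kappa_j$. Since $nr_n^3=\ell\sqrt{\log n}$ and $J|G|\le n^{d+1}$,
$$\Pr\big(\max_j\alpha_j(\epsilon)>s\big)\le2n^{d+1-s^2/8}.$$
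By Lemma 2(i), each $\xi_i=(S_j\epsilon)_i/\kappa_j$ is sub-Gaussian with parameter one, so $Ee^{\xi_i^2/4}\le\sqrt2$. Jensen's inequality gives
$$\exp\{j\rho_j(\epsilon)^2/4\}\le\frac1{k_j}\sum_{i=1}^ne^{\xi_i^2/4}.$$
The right side has mean at most $\sqrt2\,16^j$. Hence $\Pr(\rho_j(\epsilon)>s)\le\sqrt2\,(16e^{-s^2/4})^j$. Summing over $j$ proves (8) for $s^2\ge16(d+1)$, and enlarging $C$ covers smaller $s$.

We next prove an interpolation inequality. Simultaneously for all $u\in\mathbf\Psi_1$ with $\|u\|_*\le1$,
$$P_0(|u|>sr_n)\le CZs^{-3}\sqrt{\log(es)}\qquad(s\ge1).\tag{9}$$
Fix $j$ and write $u=S_ju+T_ju$. Because $\rho_j(u)\le1$, at most $k_j-1\le n16^{-j}$ entries of $S_ju$ exceed $\kappa_j\sqrt j$ in absolute value. By (1) and $\alpha_j(u)\le1$,
$$|T_ju|_2^2=\langle T_j^\top T_ju,u\rangle\le\max_{a\in G}|\langle T_ju,T_j\phi_a\rangle|\le nr_n^3/\kappa_j.$$
So at most $n8^{-j}/j$ entries of $T_ju$ exceed $\kappa_j\sqrt j$ in absolute value. With $s_j=2^{j+1}\sqrt j$, the two counts give
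$$P_n(|u|>s_jr_n)\le2\cdot8^{-j}/j=16\sqrt j\,s_j^{-3}.$$
We have $s_1=4$, $s_{j+1}\le3s_j$, $j\le\log_2s_j$ and $s_Jr_n>1\ge\sup|u|$. By monotonicity in $s$, it follows that
$$P_n(|u|>sr_n)\le Cs^{-3}\sqrt{\log(es)}\qquad(s\ge1).$$
For $2\le s\le1/r_n$, apply (2) with $t=sr_n/2$. Its last term is at most $CZs^{-3}$, because $m(t)\le Ct^{-3}$ and $\log n\le nr_n^3$. This proves (9), which is trivial for the remaining values of $s$.

Integrating (9) shows that the same functions $u$ satisfy
$$\|u\|_p^p\le CZr_n^p\Big\{1+\int_1^{1/r_n}s^{p-4}\sqrt{\log(es)}\,ds\Big\}.\tag{10}$$
The right side is at most $CZ$ times $r_n^p$ if $p<3$, times $r_n^3(\log n)^{3/2}$ if $p=3$, and times $(\log n)^d/n$ if $p>3$.

Finally, comparing $\psi_n$ with $\psi_0$ in (6) and using the triangle inequality gives
$$\|\psi_n-\psi_0\|_*+\|\psi_n-\psi_0\|_v\le H,\qquad H=2(\|\epsilon\|_*+M).$$
Thus (9) and (10) apply to $u=(\psi_n-\psi_0)/H$. By (8) and Lemma 1, $H/(M+\sigma)$ and $Z$ have bounded moments of every order, so (10) gives the risk bounds.

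For (7), let $\zeta=CZ\ge1$ be the factor in (9) and set $K_n=\zeta H$. Replace $s$ by $\zeta s$ in (9) and use $\log(e\zeta s)\le\zeta\log(es)$. □

Theorem 1 controls the error on all subpopulations at once, including those chosen after seeing the data. If $P_0(A)=\pi>0$, then
$$\frac1\pi\int_A(\psi_n-\psi_0)^2\,dP_0\le CK_n^2r_n^2\,\pi^{-2/3}\log^{1/3}(e/\pi).\tag{11}$$
To see this, divide (7) by $\pi$ and integrate against $2s\,ds$ above $s_0=\pi^{-1/3}\log^{1/6}(e/\pi)$, bounding the conditional probability by one below $s_0$. An $L_2$ rate alone gives the factor $\pi^{-1}$.

### D. Removing the dimension from the rate when $p>3$

For $p>3$ the risk is driven by large errors on small sets. Testing the residuals on such sets directly reduces the factor $(\log n)^d$ in Theorem 1 to $\log n$. Define
$$\Delta(e)=\sup_{m\ge1}\ \sup_{A\in\mathcal A_m:\,P_n(A)>0}\frac{\big|\sum_{i:X_i\in A}e_i\big|}{\sqrt{m\,nP_n(A)\log n}}.$$
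Let $\psi_n^+$ solve (6) with $\max\{\|\cdot\|_*,\Delta(\cdot)\}$ in place of $\|\cdot\|_*$.

*Theorem 2:* The estimator $\psi_n^+$ satisfies all conclusions of Theorem 1. In addition, for $3<p<\infty$,
$$R_p(\psi_n^+)\le C(M+\sigma)(\log n/n)^{1/p}.$$

*Proof:* By (3) and a union bound,
$$\Pr(\Delta(\epsilon)>\sigma s)\le2\sum_{m\ge1}\big\{(n+1)^{d+2}n^{-s^2/2}\big\}^m.$$
So (8) holds for the enlarged seminorm, and the proof of Theorem 1 applies with $H$ defined from that seminorm.

The normalized error $u=(\psi_n^+-\psi_0)/H\in\mathbf\Psi_1$ now also satisfies $\Delta(u)\le1$. Let $A$ be the set of Lemma 1(a). Since $u>t$ on $A$,
$$t\,nP_n(A)\le\sqrt{m(t)\,nP_n(A)\log n},$$
and hence $P_n(A)\le m(t)\log n/(nt^2)$. Lemma 1(b) and the same argument for $-u$ give
$$P_0(|u|>2t)\le CZ\,\frac{\log n}n\,t^{-3}\log^d(e/t)\qquad(0<t\le1).$$
For $p>3$ this is integrable against $t^{p-1}dt$. Thus $\|u\|_p^p\le CZ\log n/n$. Multiply by $H^p$ and take expectations. □

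### E. Minimax lower bounds

Let $\mathcal U\subset\mathcal M(M,\sigma)$ be the submodel in which $X$ is uniform on $[0,1]^d$ and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$. From here on, the positive constants $c,C$ may also depend on $M$ and $\sigma$.

*Theorem 3:* For $1\le p<\infty$ and all large $n$,
$$\inf_{\hat\psi}\sup_{P_0\in\mathcal U}R_p(\hat\psi)\ge c\max\big\{r_n,(\log n/n)^{1/p}\big\}.$$

*Proof:* We use Fano's inequality in the following form. Suppose $N\ge16$ distributions have pairwise Kullback–Leibler divergences at most $(\log N)/4$. Then any rule for selecting among them errs with probability at least $1/2$ under one of them. In $\mathcal U$, the divergence between the sample distributions for regression functions $g$ and $g'$ is $n\|g-g'\|_2^2/(2\sigma^2)$.

For the second rate, take $N=\lfloor n/(\theta\log n)\rfloor$ and
$$g_k(x)=(M/2)\,\mathbf 1\{(k-1)/N\le x_1<k/N\},\qquad k=1,\dots,N.$$
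These functions lie in $\mathbf\Psi_M$, and their pairwise $L_p$ distances are $(M/2)(2/N)^{1/p}$. The divergences equal $nM^2/(4N\sigma^2)$, which is at most $(\log N)/4$ for a small constant $\theta$ and large $n$. Selecting the $g_k$ closest to $\hat\psi$ gives the bound.

For the rate $r_n$ it suffices to treat $p=1$. By [6, Theorem 1.2], the integration operator $\mathcal If(x)=\int_{[0,x]}f$, from $L_2([0,1]^d)$ to $C([0,1]^d)$, has entropy numbers $e_k(\mathcal I)\asymp k^{-1}(\log k)^{d-1/2}$. Because its domain is a Hilbert space, entropy duality [19] gives $e_{bk}(\mathcal I^*)\le Ce_k(\mathcal I)$ and $e_{bk}(\mathcal I)\le Ce_k(\mathcal I^*)$ for a universal integer $b$. The adjoint maps $\mu$ to $x\mapsto\mu([x,1])$, so the image of its unit ball is a reflection of $\mathbf\Psi_1$. As in [7], the $L_2$ covering numbers therefore satisfy
$$\log N(\delta,\mathbf\Psi_M)\asymp h(\delta),\qquad h(\delta)=\delta^{-1}\log^{d-1/2}(1/\delta),\qquad\delta\downarrow0.$$

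We localize as in [20]. Take a maximal $\delta$-separated subset of $\mathbf\Psi_M$ and a minimal cover of $\mathbf\Psi_M$ by balls of radius $D\delta$. For a large constant $D$, one ball contains a subset $\mathcal G$ of the separated points with $\log|\mathcal G|\ge ch(\delta)$.

Set $\delta=\theta r_n$ with $\theta\le1$. Then $\log|\mathcal G|\ge c\,nr_n^2/\theta$, while the divergences are at most $C\theta^2nr_n^2$. Fix $\theta$ small enough for Fano's inequality to apply. By (8) and Lemma 1, we can also fix $z\ge M$ with $\Pr(\|\epsilon\|_*\le z,\ Z\le z)\ge3/4$. For every rule $\hat g$ with values in $\mathcal G$, some $\psi_0\in\mathcal G$ then satisfies
$$\Pr\big(\|\hat g-\psi_0\|_2\ge\theta r_n,\ \|\epsilon\|_*\le z,\ Z\le z\big)\ge1/4.\tag{12}$$

Given $\hat\psi$, let $\hat g$ be a member of $\{g\in\mathcal G:\|Y-g\|_*\le z\}$ closest to $\hat\psi$ in $L_1$. If this set is empty, take any member of $\mathcal G$. On the event in (12) the set contains $\psi_0$, so $u=\hat g-\psi_0$ satisfies
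$$\|u\|_1\le2\|\hat\psi-\psi_0\|_1,\qquad\|u\|_*\le2z,\qquad\|u\|_v\le2z.$$
By (10), $\|u\|_{5/2}\le Cr_n$. Hölder's inequality gives
$$\theta r_n\le\|u\|_2\le\|u\|_1^{1/6}\|u\|_{5/2}^{5/6}.$$
Hence $\|\hat\psi-\psi_0\|_1\ge cr_n$ with probability at least $1/4$. □

Theorems 1–3 show that the minimax $L_p$ risk over $\mathcal M(M,\sigma)$ has order $r_n$ for $1\le p<3$ and $(\log n/n)^{1/p}$ for $3<p<\infty$. The single estimator $\psi_n^+$ attains all of these rates.

## III. Computing the Multiscale Estimator

The rounding argument behind (1) shows that every $\psi\in\mathbf\Psi$ agrees on the sample with some $\psi_\beta=\sum_{a\in G}\beta_a\phi_a$ having $\sum_a|\beta_a|\le\|\psi\|_v$. The same reduction is used for least squares in [4]. It therefore suffices to solve
$$\min_\beta\Big\{\|Y-\psi_\beta\|_*+\sum_{a\in G}|\beta_a|\Big\}.\tag{13}$$
The objective is continuous and coercive, so a minimizer exists. The same is true of the problem defining $\psi_n^+$.

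Recursion (5) applies $S_j$ to a vector in $O(n\ell)$ arithmetic operations. Each $\alpha_j$ is a maximum of $2|G|$ linear functions. For $\rho_j$, the sum of the $k$ largest absolute entries of a vector $y$ equals
$$\min_{\tau\ge0}\Big\{k\tau+\sum_i(|y_i|-\tau)_+\Big\}.$$
Thus (13) is a linear program with $O(n^d\log n)$ variables and constraints. Its size is polynomial in $n$ for fixed $d$ but grows exponentially with $d$, as does the grid used for exact least squares over $\mathbf\Psi_M$.

## IV. Comparison with Least Squares

Let $\psi_{n,M}$ be any measurable minimizer of $|Y-\psi|_2^2$ over $\mathbf\Psi_M$. This is the estimator in the main theorem of [1], with the ball taken closed. The next result shows that it can make an error of constant size on a subpopulation whose expected number of observations exceeds $n^{1/3}$.

*Theorem 4:* For $2\le p<\infty$,
$$\sup_{P_0\in\mathcal M(M,\sigma)}R_p(\psi_{n,M})\asymp r_n^{2/p}.$$
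Moreover, there is $\eta>0$ such that, for all large $n$, some $P_0\in\mathcal U$ with $\|\psi_0\|_v=(1-\eta)M$ satisfies
$$\Pr\Big\{P_0\big(|\psi_{n,M}-\psi_0|>\eta M\big)\ge\eta r_n^2\Big\}\ge1/8.\tag{14}$$

*Proof:* For an index set $I$ determined by the covariates, define
$$W(I,M')=\sup_{\psi\in\mathbf\Psi_{M'}}\sum_{i\in I}\{2\epsilon_i\psi(X_i)-\psi(X_i)^2\}\ge0,$$
and let $W=W(\{1,\dots,n\},M)$. Apply Lemma 2 to the points indexed by $I$. With all vectors restricted to $I$, (1) gives
$$2\langle\epsilon,\psi\rangle-|\psi|_2^2=2\langle T^\top\epsilon,\psi\rangle+2\langle S^\top\epsilon,\psi\rangle-|\psi|_2^2\le2M'\max_{a\in G}|\langle\epsilon,T\phi_a\rangle|+|S^\top\epsilon|_2^2.$$
Lemma 2 and the sub-Gaussian maximal inequality then yield, for any $0<\kappa\le1$,
$$EW(I,M')\le CM'nr_n^3/\kappa+\sigma^2\kappa^2E|I|.\tag{15}$$

Integrating (2) against $8t\,dt$ and rescaling gives $\|u\|_2^2\le8P_nu^2+CZ\log n/n$ for all $u\in\mathbf\Psi_{2M}$. Suppose $u$ is the error of least squares over any subset of $\mathbf\Psi_M$ containing $\psi_0$. Then $|u|_2^2\le2\langle\epsilon,u\rangle$, and taking $\psi=u/2$ shows that $W\ge|u|_2^2/4$. Therefore
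$$n\|u\|_2^2\le32W+CZ\log n.\tag{16}$$
By (15) with $\kappa=r_n$, we have $EW\le Cnr_n^2$. The upper bound follows from (16) and $\|u\|_p^p\le(2M)^{p-2}\|u\|_2^2$.

For the lower bound, apply (12) and (16) to least squares over $\mathcal G$. For some $c_0>0$ and all large $n$, they give
$$\Pr(W\ge c_0nr_n^2)\ge1/4.$$
This holds throughout $\mathcal U$, since $W$ depends only on the covariates and the errors.

Let $0<\eta<1/4$. Choose $a$ so that $[a,1]$ is a cube of volume $\eta r_n^2$, and set $\psi_0=(1-\eta)M\phi_a$. Let $I=\{i:X_i\in[0,1-\eta]^d\}$ and
$$V=W(I,5\eta M)+W(I^c,M)+4M^2\sum_{i=1}^n\phi_a(X_i).$$
Apply (15) to the first term with $\kappa=\eta^{1/3}r_n$ and to the second with $\kappa=\eta^{-1/3}r_n$, noting that $E|I^c|\le d\eta n$. For large $n$ this gives $EV\le C\eta^{1/3}nr_n^2$, with $C$ independent of $\eta$. Fix $\eta$ so small that Markov's inequality gives $\Pr(V\ge c_0nr_n^2)\le1/8$. Then $V<W$ with probability at least $1/8$.

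We claim that on this event at least one of the following holds:

(a) $\psi_{n,M}<(1-2\eta)M$ everywhere;

(b) $\psi_{n,M}>\eta M$ throughout $[1-\eta,1]^d$.

Suppose both fail, and let $\mu$ be the measure of $\psi_{n,M}$. Failure of (a) forces the positive part of $\mu$ to have mass at least $(1-2\eta)M$. Its negative part $\mu^-$ then has mass at most $2\eta M$. Failure of (b) supplies $y\in[1-\eta,1]^d$ with
$$|\mu|([0,y])=\psi_{n,M}(y)+2\mu^-([0,y])\le5\eta M.$$
So $\psi_{n,M}$ agrees on $[0,1-\eta]^d$ with a member of $\mathbf\Psi_{5\eta M}$. For every $\psi\in\mathbf\Psi_M$, the least squares property now gives
$$2\langle\epsilon,\psi\rangle-|\psi|_2^2\le2\langle\epsilon,\psi_{n,M}\rangle-|\psi_{n,M}|_2^2+2\langle\psi_0,\psi_{n,M}-\psi\rangle\le V.$$
Hence $W\le V$, a contradiction.

In case (a), the error exceeds $\eta M$ on $[a,1]$. In case (b), it does so on $[1-\eta,1]^d\setminus[a,1]$. For large $n$, both sets have volume at least $\eta r_n^2$. This proves (14), and with it $R_p(\psi_{n,M})^p\ge cr_n^2$. □

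The proof identifies the cause of the slow rate. Least squares gains more from spending its variation on noise across the cube than from fully fitting a real jump in a small corner. By contrast, (11) shows that the mean squared error of $\psi_n$ tends to zero uniformly over subpopulations of probability at least $\eta r_n^2$.

## V. Conclusion

Under the smoothness assumption of [1], and with no known bound on the variation norm, the optimal $L_2$ rate is attainable in every $L_p$ norm with $p<3$. The property emphasized in [1], convergence faster than $n^{-1/4}$, holds for the multiscale estimator for all $p<4$. By Theorem 3, no estimator has this property uniformly over the model at $p=4$. By Theorem 4, least squares over $\mathbf\Psi_M$ has it uniformly only for $p<8/3$.

This bears on second-order remainders of the form $P_0(w\,u_1u_2)$, where $u_1,u_2$ are the errors of two regressions on $X$ and $w$ is a weight. With multiscale estimators, Hölder's inequality makes such a term $o_P(n^{-1/2})$ whenever $w\in L_q(P_0)$ for some $q>2$. The same argument for least squares requires $q>4$.

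Two questions remain open. At $p=3$, our upper and lower bounds differ by a factor $\sqrt{\log n}$. For $p>3$, we know no polynomial-time algorithm for $\psi_n^+$, and our bound for the linear program exceeds the minimax rate by $(\log n)^{(d-1)/p}$.
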